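\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\elic}{\mathrm{elic}}

\title{A Tight Analysis of Multi-Observation Elicitation\\ of Entropy and Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many real numbers a learner must report to recover an information measure by minimizing an expected loss, when the loss sees $m$ independent observations at once.
For the R\'enyi entropy of integer order $k$ on $n$ outcomes, it is known that $k$ observations bring this number from $n-1$ down to one.
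We show that all other orders behave differently.
Shannon entropy requires exactly $n-1$ reports for every $m$, and so does every R\'enyi entropy of irrational order.
We also find the exact numbers for conditional entropy and mutual information, and they do not depend on $m$ either.
For a non-integer rational order with denominator $b$, at least $n/(\log_b m+O(1))-O(1)$ reports are needed, and we give a matching loss for distributions within a constant factor of uniform.
These lower bounds cover all losses with a continuous identifiable minimizer and all o-minimal losses, including nonconvex and nonsmooth ones.
Finally, in the continuous identifiable case, we prove that for each fixed $m$ the best additive error for Shannon entropy with $d$ reports grows like $\log(n/d)$.
\end{abstract}

\section{INTRODUCTION}

We consider the task of learning an entropy or a mutual information by minimizing an expected loss.
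The entropy of a label distribution is a standard measure of uncertainty \citep{ahdritz}, and mutual information is the target of many representation-learning objectives \citep{poole}.
In both applications the loss can look at several independent observations together, such as the labels of several annotators or the examples of a minibatch.

The resource we count is the number $d$ of real numbers over which the loss is minimized, called \emph{reports}.
With one observation, the entropies of a distribution $p$ on $n$ outcomes need $n-1$ reports, as many as $p$ itself \citep{fk}.
More observations can change this completely.
The loss $(r-\I\{Y_1=Y_2\})^2$ is minimized in expectation at $r=\sum_yp_y^2$, so two observations and one report yield the R\'enyi entropy of order $2$.

\citet{cfmw} call the trade-off between reports and observations the \emph{elicitation frontier}.
They found its two endpoints for norms of integer order, and left open what happens when several reports and several observations are allowed together.
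For Shannon entropy, only the single-observation endpoint was known.
In particular, it was not known whether a few observations and two reports suffice.
We determine the frontier for Shannon entropy, conditional entropy, and mutual information, and give matching bounds for R\'enyi entropies of non-integer order.

\subsection{Formal setting}
\label{s:setting}

Let $n\ge2$ and $N=n-1$.
Let $\Delta$ be the set of distributions on $[n]$ with full support.
We identify it with an open subset of $\R^N$ through the first $N$ coordinates.
The unknown distribution $p$ lies in a nonempty open set $\Omega\subseteq\Delta$.
A loss $\ell\colon\cR\times[n]^m\to\R$, with $\cR\subseteq\R^d$, and an arbitrary link $\psi\colon\cR\to\R$ are used as follows.

\begin{center}
\fbox{\parbox{0.88\linewidth}{\textbf{Protocol:} Multi-Observation Elicitation
\begin{enumerate}
\item The learner chooses a report $r\in\cR$.
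\item Observations $Y_1,\dots,Y_m$ are drawn independently from $p$.
\item The learner pays $\ell(r,Y_1,\dots,Y_m)$ and announces $\psi(r)$.
\end{enumerate}}}
\end{center}

The \emph{risk} of a report is
\[
L(r,p)=\sum_{y_1,\dots,y_m}\ell(r,y_1,\dots,y_m)\,p_{y_1}\cdots p_{y_m},
\]
a polynomial in $p$ of degree at most $m$.
The loss \emph{elicits} $f\colon\Omega\to\R$ if there is a link $\psi$ such that, for all $p\in\Omega$, the function $L(\cdot,p)$ attains its minimum and $\psi(r)=f(p)$ for every minimizer $r$.
We call a loss \emph{regular} if at least one of the following conditions holds.
\begin{enumerate}
\item \emph{Continuous identifiability.} For every $p\in\Omega$ the minimizer $\Gamma(p)$ is unique. The map $\Gamma$ is continuous, and each of its nonempty level sets is the common zero set in $\Omega$ of finitely many polynomials of degree at most $m$.
\item \emph{Tameness.} The set $\cR$ and the functions $\ell(\cdot,y_1,\dots,y_m)$ are definable in an o-minimal expansion of the real field.
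\end{enumerate}
We write $\elic_m(f,\Omega)$ for the least $d$ such that a regular $m$-observation loss with $d$ reports elicits $f$ on $\Omega$.
It is non-increasing in $m$, since a loss can ignore observations.

\paragraph{Discussion on regularity.}
Some assumption is needed, because a bijection can encode all of $p$ in one real number.
The lower bounds of \citet{cfmw} for indirect elicitation assume that $\Gamma$ is identifiable and that both $\Gamma$ and $\psi$ are $C^\infty$.
Our first condition is weaker.
The second is a condition on the formula of the loss alone.
It holds for anything written with finitely many arithmetic operations, exponentials, logarithms, maxima, and case distinctions \citep{wilkie}.
For example, $r$ may be the weight vector of a ReLU network with a softmax layer.
Tame losses may have many minimizers and spurious critical points.
All losses in our upper bounds satisfy both conditions.

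\paragraph{Discussion on the number of observations.}
The number $m$ can be arbitrarily large, but it matters that it is bounded.
Shannon entropy satisfies $H(p)=\sum_{j\ge1}j^{-1}\Pr\bigl(Y_0\notin\{Y_1,\dots,Y_j\}\bigr)$, which leads to unbiased estimators $\widehat H$ that use a random number of observations \citep{mss}.
The loss $r^2-2r\widehat H$ then elicits $H$ with one report.

\subsection{Our contributions}

In the setting of Section~\ref{s:setting}, we prove the following results.
\begin{enumerate}
\item We compute $\elic_m$ exactly, for all $m$ and $\Omega$, for Shannon entropy, conditional entropy, and mutual information (Theorems~\ref{t:shannon-up} and~\ref{t:shannon-low}). No number of observations saves a single report. The lower bound is a general rank formula for expected logarithms of rational functions.
\item For R\'enyi entropy of non-integer order $a/b$, in lowest terms, we design the BloCh loss. It uses about $n/\log_bm$ reports on distributions within a constant factor of uniform (Theorem~\ref{t:renyi-up}).
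\item We show that this is optimal, including the leading constant, and that irrational orders require $n-1$ reports for every $m$ (Theorem~\ref{t:renyi-low}).
\item We show that the difficulty of Shannon entropy survives approximation. For each fixed $m$, a continuously identifiable loss with $d$ reports has error of order at least $\log(n/d)$ when $n/d$ is large. Binning the outcomes attains this order (Theorems~\ref{t:approx-up} and~\ref{t:approx-low}).
\end{enumerate}

\subsection{Related work}

Elicitation complexity was introduced by \citet{lps} and is the subject of an open problem of \citet{fkb}.
\citet{fk} give tight single-observation bounds for Bayes risks, which include entropies, and our Theorem~\ref{t:shannon-up} is an application of their construction.
Recently, \citet{jia} proved an unbounded gap between identification and elicitation for central moments, also with one observation.

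The closest work to ours is \citet{cfmw}, which introduces multi-observation losses.
It shows that the $k$-norm, for integer $k$, can be elicited with one report if $m\ge k$, and not smoothly with one report if $m<k$.
It also builds an oscillating statistic for which one report never suffices.
We use their observation that identifiable level sets are zero sets of polynomials.
Their lower bounds concern $d=1$ or $m=1$, and we know of no published lower bound for entropies when both numbers exceed one.
\citet{fmmw} study regression with such losses.

\citet{paninski} notes that entropy has no unbiased estimator from a fixed sample, since it is not a polynomial.
Polynomial approximation governs the minimax rates for estimating it \citep{jvhw,wy}, and \citet{ms} limit distribution-free confidence bounds on mutual information.
These results restrict what a finite sample reveals.
Ours restrict the population minimizer of a loss, and so apply however many batches are available.

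\citet{bw} prove by analytic continuation that the level sets of entropy are nowhere semialgebraic when $n\ge3$, and \citet{bm} treat further information measures.
Those statements concern a level set as a hypersurface, which corresponds to $d=1$.
We use analytic continuation in the same spirit, but we need to control algebraic subsets of a level set of every dimension.

\subsection{Techniques and challenges}

With one observation, the distributions that share an optimal report form a convex set, and strict concavity of entropy forces this set to be a point.
With several observations the set can be curved, and concavity gives no information.

Our first step shows that a regular loss with $d$ reports makes its target constant on a piece of a real algebraic variety of codimension at most $d$.
For tame losses, the difficulty is that a critical point of the risk need not be a minimizer.
We handle this through the gap between the minimum and the next critical value.
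We then bound the degree of the piece.
Its equations can be degenerate, so B\'ezout's theorem does not apply directly, and we perturb them as in the critical point method \citep{bpr}.

The second step asks on which varieties an entropy can be constant.
For logarithms and irrational powers, we continue the identity around a zero on a complex curve.
This is an elementary instance of functional transcendence in the sense of \citet{ax}.
For rational powers, we use conjugates of radicals, an idea that goes back at least to \citet{besicovitch}.
It shows that each probability is a perfect $b$-th power on the variety, which forces a degree exponential in the dimension.

Neither argument tolerates errors.
For approximate elicitation we use the configuration space method of topological combinatorics \citep{matousek}.
It places a finite grid of distributions in one level set, and interpolation extends the grid to a torus on which entropy varies.

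\section{SHANNON INFORMATION MEASURES}

This section treats the entropy $H(p)=-\sum_yp_y\log p_y$.
When the outcome is a pair $(X_1,X_2)\in[n_1]\times[n_2]$ with $n_1,n_2\ge2$, it also treats the conditional entropy $H(X_2\mid X_1)$ and the mutual information $I(X_1;X_2)$.

\subsection{Single-observation losses and upper bound}

\begin{theorem}
\label{t:shannon-up}
For every $m\ge1$ and every nonempty open $\Omega\subseteq\Delta$,
\begin{align*}
\elic_m(H,\Omega)&\le n-1,\\
\elic_m\bigl(H(X_2\mid X_1),\Omega\bigr)&\le n_1(n_2-1)+1,\\
\elic_m\bigl(I(X_1;X_2),\Omega\bigr)&\le n_1n_2-\max\{|n_1-n_2|,1\}.
\end{align*}
\end{theorem}

\begin{proof}
The loss $\sum_{i\le N}(r_i-\I\{Y=i\})^2$ elicits $p$, and hence any statistic, with $n-1$ reports.
This gives the first bound, and the third when $n_1=n_2$.

For conditional entropy, report a positive row-stochastic matrix $Q$ and a number $h$.
Following \citet{fk}, use the loss $e^{-h}(-\log Q_{X_1X_2}-h-1)$.
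If $c(Q)=-\sum_{i,j}p_{ij}\log Q_{ij}$, the risk is uniquely minimized in $h$ at $h=c(Q)$, with value $-e^{-c(Q)}$.
So the unique minimizer consists of the conditional law of $X_2$ given $X_1$ and of $h=H(X_2\mid X_1)$.
It is continuous, and its level sets are given by equations linear in $p$.

For mutual information, assume $n_1>n_2$ by symmetry.
Add $n_2-1$ reports for the law of $X_2$, with squared loss, and use $I(X_1;X_2)=H(X_2)-h$.
The total is $n_1n_2-(n_1-n_2)$.
\end{proof}

\subsection{Lower bound: one observation is optimal}

All three statistics have the form
\begin{equation}
\label{e:lograt}
f(p)=\sum_{y=1}^np_y\log w_y(p),
\end{equation}
where each $w_y$ is a ratio of two polynomials that are positive on $\Delta$.
For mutual information, $\log w$ is the table of pointwise mutual informations.
The next theorem says that eliciting the average $f$ costs as many reports as describing $f$ together with the whole table.

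\begin{theorem}
\label{t:shannon-low}
Let $f$ be as in \eqref{e:lograt}, and let $\rho$ be the largest rank of the Jacobian of $p\mapsto(w(p),f(p))$ on $\Delta$.
Then, for every $m\ge1$ and every nonempty open $\Omega\subseteq\Delta$,
\[
\elic_m(f,\Omega)\ge\rho.
\]
In particular, all three bounds of Theorem~\ref{t:shannon-up} are equalities.
\end{theorem}

Appendix~\ref{a:shannon} contains the complete proof.

\begin{proof}[Proof sketch]
Every open set contains an algebraic piece $Z$ of dimension at least $N-d$ on which $f$ is constant.
Suppose that $w$ varies along a curve in $Z$.
Then some $w_y$ has a zero on the complexified curve.
Going around this zero adds $2\pi iv$ to $\log w$, for a nonzero integer vector $v$, and the identity $f=\text{const}$ then gives $\sum_yv_yp_y=0$.
Our degree bound leaves finitely many possible vectors $v$, so we can choose the open set to avoid all these hyperplanes.
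Hence $w$ is constant on $Z$, and $\dim Z\le N-\rho$.
\end{proof}

Variational estimators of mutual information use the optimal \emph{value} of the objective.
The theorem covers them at the cost of one report.
Indeed, if $\ell$ is tame then so is $e^{-h}(\ell-h-1)$, and its minimizers are the pairs consisting of a minimizer of $L(\cdot,p)$ and the minimal risk.
So a tame objective whose attained optimal value determines the mutual information of an $n_1\times n_1$ table has at least $n_1^2-2$ parameters, whatever the batch size.

\section{R\'ENYI ENTROPIES}

For $\alpha>0$ with $\alpha\ne1$, let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_yp_y^\alpha$.
The Tsallis entropy and the $\alpha$-norm are invertible functions of $H_\alpha$, so the results of this section apply to them too.

\subsection{BloCh and upper bound}

Let $\alpha=a/b$ with coprime integers $a\ge1$ and $b\ge2$.
For $\kappa>1$, let
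\[
\Omega_\kappa=\{p\in\Delta:\ 1/\kappa<np_y<\kappa\text{ for all }y\},
\qquad
\gamma=\bigl(1-\cos(2\pi/b)\bigr)\kappa^{-\alpha}.
\]
Let $\mu_b$ be the set of $b$-th roots of unity.
For a set $I\subseteq[n]$, the sum $S_I(p)=\sum_{y\in I}(np_y)^\alpha$ is a root in $\sigma$ of
\[
\Phi_I(\sigma,p)=\prod_{\zeta\in\mu_b^I}\Bigl(\sigma-\sum_{y\in I}\zeta_y(np_y)^\alpha\Bigr),
\]
and this product is a polynomial in $p$.
Our loss reports one such sum for each block of about $\log_bm$ outcomes.
Since $\Phi_I$ has other roots, it also reports a few polynomial check sums that rule them out.
The equations are enforced by squaring them, which doubles the number of observations, as in the double sampling of \citet{baird}.

\begin{algorithm}
\caption{BloCh (Block and Check)}
\begin{algorithmic}[1]
\State Let $B$ be the largest integer with $2ab^{B-1}\le m$
\State Split $[n]$ into consecutive blocks $I$ of size $B$, and into consecutive groups $J$ of size $B^2$ (the last block and group may be smaller)
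\State Choose a polynomial $A$ of least degree with $|A(x)-x^\alpha|\le\gamma/(3B^2)$ on $[1/\kappa,\kappa]$, and set $T_J(p)=\sum_{y\in J}A(np_y)$
\State Set $\Gamma(p)=\bigl((S_I(p))_I,(T_J(p))_J\bigr)$ and $\cR=\Gamma(\Omega_\kappa)$
\State For $r=(\sigma,\tau)\in\cR$, set $L(r,p)=\sum_I\Phi_I(\sigma_I,p)^2+\sum_J(T_J(p)-\tau_J)^2$
\State Obtain $\ell$ from $L$ by replacing each monomial $p_{y_1}\cdots p_{y_j}$ with the indicator $\I\{Y_1=y_1,\dots,Y_j=y_j\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{t:renyi-up}
There is $m_0$, depending only on $\alpha$ and $\kappa$, such that for all $m\ge m_0$ and all $n$ the BloCh loss elicits $H_\alpha$ on $\Omega_\kappa$, and
\[
\elic_m(H_\alpha,\Omega_\kappa)\le\frac{n}{\log_b\bigl(m/(2ab)\bigr)}+2.
\]
\end{theorem}

Appendix~\ref{a:renyi-up} contains the complete proof.

\begin{proof}[Proof sketch]
Every other real root of $\Phi_I(\cdot,p)$ lies at least $\gamma$ below $S_I(p)$.
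These errors all have the same sign, so they cannot cancel within a group.
The check sum fixes the total of a group to within less than $\gamma$, and therefore certifies all its blocks at once.
\end{proof}

\subsection{Lower bound: BloCh is optimal}

The following bounds hold on every domain, including $\Omega_\kappa$ and the full simplex.

\begin{theorem}
\label{t:renyi-low}
Let $m\ge1$ and let $\Omega\subseteq\Delta$ be nonempty and open.
If $\alpha=a/b$ in lowest terms with $b\ge2$, then
\[
\elic_m(H_\alpha,\Omega)\ge\frac{n-1}{1+\log_b(2m+1)}.
\]
If $\alpha$ is irrational, then $\elic_m(H_\alpha,\Omega)=n-1$.
\end{theorem}

Appendix~\ref{a:renyi-low} contains the complete proof.

\begin{proof}[Proof sketch]
Suppose that $\sum_yp_y^\alpha$ is constant on an algebraic piece of dimension $s\ge N-d$.
Any conjugation multiplies the terms by complex numbers of modulus one and preserves their sum.
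The terms are positive, so all these numbers equal one.
For irrational $\alpha$, this is impossible on a curve.
For rational $\alpha$, it makes each $p_y^{1/b}$ a rational function on the piece, which forces its degree to be at least $b^s$.
The loss gives a degree of at most $(2m+1)^{N-s}$, and we compare the two.
\end{proof}

In particular, for non-integer rational orders, a bounded number of reports requires a number of observations exponential in $n$.

\section{APPROXIMATION OF SHANNON ENTROPY}
\label{s:approx}

In this section $\Omega=\Delta$, and the \emph{error} of a continuously identifiable loss with link $\psi$ is
$\sup_{p\in\Delta}|\psi(\Gamma(p))-H(p)|$.
Tameness alone would not restrict approximate elicitation, because squared loss over a fine finite net of distributions is tame and uses one report.
We start with a simple baseline.

\begin{theorem}
\label{t:approx-up}
For $1\le d\le n-1$, some continuously identifiable single-observation loss with $d$ reports has error at most $\frac12\log\lceil n/(d+1)\rceil$.
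\end{theorem}

\begin{proof}
Split $[n]$ into $d+1$ nonempty bins of size at most $M=\lceil n/(d+1)\rceil$, and elicit the vector $\bar p$ of bin probabilities with squared loss.
By the chain rule, $H(\bar p)\le H(p)\le H(\bar p)+\log M$.
Announce the midpoint.
\end{proof}

For large $n/d$, a fixed number of observations improves on this by at most a constant factor.

\begin{theorem}
\label{t:approx-low}
Every continuously identifiable $m$-observation loss with $d$ reports, with any link, has error at least
\[
\frac1{64m^3}\left(\log_{4m}\frac n{d+1}-4\right).
\]
\end{theorem}

Appendix~\ref{a:approx} contains the complete proof.

\begin{proof}[Proof sketch]
Take a prime $K>2m$ and the grid $G$ with $K$ points per side in a torus of dimension $k\approx\log_K(n/d)$.
Give each outcome a weight equal to a shift of $\prod_{l\le k}(1+\cos\theta_l)$ by an element of $G$, allowing a few outcomes to use mixtures of shifts.
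A Borsuk--Ulam theorem chooses the shifts so that all grid points $\theta$ produce the same report.
By interpolation, so does the rest of the torus.
The average entropies over $G$ and over $G+(\pi,\dots,\pi)$ differ by order $k/K^3$.
\end{proof}

Thus, for fixed $m$, any constant additive error requires $\Omega(n)$ reports.

\section{CONCLUSIONS AND FUTURE WORK}

We showed that the benefit of extra observations depends on the arithmetic of the order of an entropy.
They save nothing for Shannon entropy and for irrational orders, and at most a logarithmic factor for non-integer rational orders.
They also save nothing for conditional entropy and mutual information.

Three cases are not settled here.
We do not treat integer orders $k$ with $1<m<k$.
For rational orders, the matching upper bound is proved on $\Omega_\kappa$, and the full simplex may require more reports.
Finally, we do not know the right dependence on $m$ in Theorem~\ref{t:approx-low}.
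Some dependence is necessary, since polynomial approximation of $x\log x$ gives error $O(n/m^2)$ with one report \citep{jvhw,wy}.

\appendix

\section{PROOF OF THEOREM \ref{t:shannon-low}}
\label{a:shannon}

We first prove three lemmas, which are also used in Appendix~\ref{a:renyi-low}.
All our exact lower bounds are at most $N$, so we may assume $d<N$.

Call $Z\subseteq\Delta$ an \emph{$m$-patch of dimension $s$} if the following holds after reordering the coordinates of $\R^N$ as $(x,z)\in\R^s\times\R^{N-s}$.
There are an open box $X\subseteq\R^s$, a compact box $W\subseteq\R^{N-s}$, a real-analytic map $\xi$ from $X$ to the interior of $W$, and a polynomial $P\ge0$ of degree at most $2m$, such that
\[
Z=\{(x,\xi(x)):x\in X\}=\{(x,z)\in X\times W:P(x,z)=0\}.
\]
An \emph{arc} of $Z$ is the part of $Z$ lying over an open line segment in $X$.

\begin{lemma}
\label{l:patch}
Suppose that a regular $m$-observation loss with $d$ reports elicits $f$ on $\Omega$.
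Then every nonempty open $U\subseteq\Omega$ contains an $m$-patch of dimension at least $N-d$ on which $f$ is constant.
\end{lemma}

\begin{proof}
We may assume that $U$ is a ball.
It suffices to find an open ball $U'\subseteq U$ and a polynomial $P\ge0$ of degree at most $2m$ such that $S=U'\cap\{P=0\}$ has dimension $s\ge N-d$ and $f$ is constant on $S$.
Indeed, near some of its points a semialgebraic set of dimension $s$ is an analytic submanifold of dimension $s$ \citep[Chapters 2 and 9]{bcr}.
There it is a graph over $s$ of the coordinates, and we take small boxes $X$ and $W$.

\emph{Continuously identifiable losses.}
Apply the dimension-lowering theorem \citep[Theorem VI 7]{hw}: a continuous map from a compact metric space of dimension $N$ to $\R^d$ has a fiber of topological dimension at least $N-d$.
We use it for $\Gamma$ on a closed ball inside $U$.
Let $P$ be the sum of squares of the polynomials defining the resulting level set, and let $U'=U$.
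The topological and semialgebraic dimensions of $S$ agree, and $f=\psi\circ\Gamma$ is constant on $S$.

\emph{Tame losses.}
We use two facts \citep[Chapters 6 and 7]{vdd}.
First, a definable family of nonempty sets has a definable selection.
Second, given finitely many definable functions on a definable set, the set splits into finitely many $C^1$ cells on which the functions are $C^1$.
Each cell is definably $C^1$-diffeomorphic to a connected open subset of some $\R^e$.
Applying the second fact to a critical set shows that a definable $C^1$ function has finitely many critical values.

Split $\cR$ into cells on which all the functions $\ell(\cdot,y_1,\dots,y_m)$ are $C^1$, and select a minimizer $r(p)$ definably for $p\in U$.
The preimage of some cell $C$ has nonempty interior, so after shrinking $U$ we have $r(U)\subseteq C$.
Identify $C$ with an open subset of $\R^e$, where $e\le d$.
If $e=0$, then $f$ is constant on $U$ and we take $P=0$.

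Otherwise let $L^*(p)=L(r(p),p)$.
Let $\delta(p)$ be the largest number in $(0,1]$ such that $L(\cdot,p)$ has no critical value on $C$ in the open interval $(L^*(p),L^*(p)+\delta(p))$.
This number exists because there are finitely many critical values, and it is a definable function of $p$.
Shrinking $U$ again, we may assume that $\delta$ is continuous and that $r$ is $C^1$ with constant rank.

Fix $p_0\in U$, let $r_0=r(p_0)$, and set
\[
P(p)=\|\nabla_rL(r_0,p)\|^2,
\]
a polynomial of degree at most $2m$.
By continuity, $L(r_0,p)<L^*(p)+\delta(p)$ on a ball $U'\subseteq U$ around $p_0$.
If $p\in U'$ and $P(p)=0$, then $L(r_0,p)$ is a critical value smaller than $L^*(p)+\delta(p)$, so it equals $L^*(p)$.
Thus $r_0$ is a minimizer for $p$, and $f(p)=\psi(r_0)$.
Finally, $P$ vanishes on $\{p\in U':r(p)=r_0\}$, which is a manifold of dimension at least $N-e$ by the constant rank theorem.
\end{proof}

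For a set $Z$, let $h_Z(t)$ be the dimension of the space of restrictions to $Z$ of complex polynomials of degree at most $t$.

\begin{lemma}
\label{l:degree}
If $Z$ is an $m$-patch of dimension $s$ and $Z'$ is an arc of $Z$, then for all integers $t\ge0$,
\[
h_Z(t)\le(2m+1)^{N-s}\binom{t+s}{s},
\qquad
h_{Z'}(t)\le(2m+1)^{N-s}(t+1).
\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let $P_\varepsilon=P+\varepsilon\sum_jz_j^{2m+2}$, and let $Z_\varepsilon$ be the set where $\nabla_zP_\varepsilon=0$.
On $Z_\varepsilon$,
\[
z_j^{2m+1}=-\frac{\partial_{z_j}P(x,z)}{\varepsilon(2m+2)}\qquad\text{for all }j,
\]
and the right side has total degree at most $2m-1$.
Each use of this substitution lowers the degree of a monomial.
Hence every polynomial of degree at most $t$ agrees on $Z_\varepsilon$ with one of the form
\[
\sum_{\beta\in\{0,\dots,2m\}^{N-s}}c_\beta(x)z^\beta,\qquad\deg c_\beta\le t.
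\]
So the matrix that evaluates all monomials of degree at most $t$ at finitely many points of $Z_\varepsilon$ has rank at most $(2m+1)^{N-s}\binom{t+s}s$.
If the $x$-coordinates of the points are collinear, the rank is at most $(2m+1)^{N-s}(t+1)$.

For $x\in X$, let $\xi_\varepsilon(x)$ minimize $P_\varepsilon(x,\cdot)$ over $W$.
Since $\xi(x)$ is the unique minimizer of $P(x,\cdot)$ on the compact set $W$, we have $\xi_\varepsilon(x)\to\xi(x)$ as $\varepsilon\to0$.
For small $\varepsilon$ the minimizer is interior, so $(x,\xi_\varepsilon(x))\in Z_\varepsilon$.
Every evaluation matrix on finitely many points of $Z$ or $Z'$ is therefore a limit of matrices obeying the corresponding rank bound.
Rank cannot increase in a limit, and $h_Z(t)$ and $h_{Z'}(t)$ are the largest ranks of such matrices.
\end{proof}

\begin{lemma}
\label{l:monodromy}
Let $w_1,\dots,w_n$ be ratios of polynomials of degree at most $k$ that are positive on $\Delta$.
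Suppose that $w$ is not constant on an $m$-patch $Z$.
Then there are $p^\circ\in Z$ and $v\in\Z^n$ with $0<\|v\|_\infty\le2k(2m+1)^N$ for which the following holds.
If $F$ is an entire function on $\C^n\times\C^n$ and $F(p,\log w(p))=0$ for all $p\in Z$, then
\[
F\bigl(p^\circ,\log w(p^\circ)+2\pi iv\bigr)=0.
\]
\end{lemma}

\begin{proof}
Since $X$ is convex, $w$ is not constant on some arc $Z'$.
The arc is analytic and connected, so the polynomials vanishing on it form a prime ideal.
Its Zariski closure in $\C^N$ is therefore irreducible.
If this variety has dimension $e$ and degree $D$, then $h_{Z'}(t)\sim Dt^e/e!$.
As $Z'$ is infinite, Lemma~\ref{l:degree} gives $e=1$ and $D\le(2m+1)^N$.

Let $\Sigma$ be the normalization of the projective closure of this curve, a compact connected Riemann surface.
A polynomial of degree at most $k$ that is not zero on the curve is a meromorphic function on $\Sigma$ with at most $kD$ poles, and hence at most $kD$ zeros, counted with multiplicity.
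Some $w_y$ is nonconstant, so it vanishes at a point $o\in\Sigma$.
Let $v_y$ be the order of $w_y$ at $o$, for each $y$.
Then $0<\|v\|_\infty\le2kD$.

Choose $p^\circ\in Z'$ outside the finite singular set of the curve, and view it as a point of $\Sigma$.
Near $p^\circ$, the real logarithms $\log w_y$ extend holomorphically.
The function $F(p,\log w)$ vanishes along the arc, so it vanishes in a neighborhood of $p^\circ$.
Take a loop that goes from $p^\circ$ to a point near $o$, circles $o$ once, and returns along the same path.
We can choose it to avoid the finitely many zeros and poles of the $p_y$ and $w_y$.
Analytic continuation along this loop preserves the identity $F=0$, leaves each $p_y$ unchanged, and adds $2\pi iv_y$ to $\log w_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:shannon-low}]
Let $k$ bound the degrees of the numerators and denominators of the $w_y$.
By analyticity, the Jacobian of $(w,f)$ has rank $\rho$ on a dense open subset of $\Delta$.
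The hyperplanes $\{\sum_yv_yp_y=0\}$, for integer vectors with $0<\|v\|_\infty\le2k(2m+1)^N$, are finite in number and nowhere dense in $\Delta$.
Choose a ball $U\subseteq\Omega$ that avoids them and on which the rank is $\rho$.

Given a regular loss with $d$ reports that elicits $f$, Lemma~\ref{l:patch} provides a patch $Z\subseteq U$ of dimension $s\ge N-d$ on which $f$ equals a constant $c$.
Suppose that $w$ is not constant on $Z$.
Lemma~\ref{l:monodromy} with $F(p,\lambda)=\sum_yp_y\lambda_y-c$ gives $2\pi i\sum_yv_yp^\circ_y=0$, which contradicts the choice of $U$.
So $(w,f)$ is constant on $Z$, and the tangent spaces of $Z$ lie in the kernel of its Jacobian.
Hence $N-d\le s\le N-\rho$, that is, $d\ge\rho$.

It remains to bound $\rho$ from below in the three cases.
For entropy, $w_y=1/p_y$, so $\rho=n-1$.

For pairs, use the coordinates $p_{ij}=\pi_iQ_{ij}$, where $\pi$ is the law of $X_1$ and $Q$ is row-stochastic with rows $Q_i$.
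For conditional entropy, $w_{ij}=1/Q_{ij}$ and $f=\sum_i\pi_iH(Q_i)$.
The map $w$ has rank $n_1(n_2-1)$, and $f$ adds one to the rank wherever $H(Q_1)\ne H(Q_2)$.

For mutual information, assume $n_1\ge n_2$ and let $\nu=\pi Q$.
Then $w_{ij}=Q_{ij}/\nu_j$ and $f=H(\nu)-\sum_i\pi_iH(Q_i)$.
Choose $Q$ whose first $n_2$ rows are linearly independent.
If $n_1>n_2$, let row $n_2+1$ be the average of the first two.
Consider a tangent vector along which $\dot w=0$.
Differentiating $\sum_jw_{ij}\nu_j=1$ gives $\sum_jw_{ij}\dot\nu_j=0$ for all $i$, and so $\dot\nu=0$, because the matrix $w$ has rank $n_2$.
It follows that $\dot Q=0$ and $\dot\pi Q=0$.
Conversely, every $\dot\pi$ with $\dot\pi Q=0$ sums to zero and, with $\dot Q=0$, gives $\dot w=0$.
So the kernel of the Jacobian of $w$ has dimension $n_1-n_2$.

On this kernel, $\dot f=-\sum_i\dot\pi_iH(Q_i)$.
If $n_1>n_2$, this is nonzero for $\dot\pi=e_1+e_2-2e_{n_2+1}$, by strict concavity of entropy.
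Therefore
\[
\rho\ge n_1n_2-1-\max\{n_1-n_2-1,0\}=n_1n_2-\max\{n_1-n_2,1\}.\qedhere
\]
\end{proof}

\section{PROOF OF THEOREM \ref{t:renyi-up}}
\label{a:renyi-up}

We first check that $L$ is a polynomial in $p$ of degree at most $m$.
Write $u_y=(np_y)^\alpha$.
As a polynomial in $(\sigma,u)$, the product $\Phi_I$ is homogeneous of degree $b^{|I|}$.
It is invariant under multiplying any $u_y$ by an element of $\mu_b$, and under conjugation of its coefficients.
So it is a real polynomial in $\sigma$ and the powers $u_y^b=(np_y)^a$, and its degree in $p$ is at most $ab^{B-1}\le m/2$.

The Taylor series of $x^\alpha$ at $\kappa$ converges geometrically on $[1/\kappa,\kappa]$.
Hence $\deg A=O(\log B)$, with a constant depending on $\alpha$ and $\kappa$.
Choose $m_0>2ab$ so that $\deg A\le m/2$ for all $m\ge m_0$.
Then $B\ge2$ and $\deg_pL\le m$, so $\ell$ is an $m$-observation loss with risk $L$.

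Next we claim that, for $r\in\cR$ and $p\in\Omega_\kappa$,
\begin{equation}
\label{e:claim}
L(r,p)=0\iff\Gamma(p)=r.
\end{equation}
If $\Gamma(p)=r$, the factor $\zeta=(1,\dots,1)$ of each $\Phi_I$ vanishes, and so $L(r,p)=0$.
Conversely, let $r=(\sigma,\tau)=\Gamma(p')$ and suppose that $L(r,p)=0$.
For each block $I$, some factor of $\Phi_I(\sigma_I,p)$ vanishes.
Taking its real part,
\[
S_I(p)-\sigma_I=\sum_{y\in I}(1-\operatorname{Re}\zeta_y)(np_y)^\alpha.
\]
This number is either $0$ or at least $\gamma$.
On the other hand, each group $J$ is a union of blocks and satisfies $T_J(p)=T_J(p')$, so
\[
\sum_{I\subseteq J}\bigl(S_I(p)-\sigma_I\bigr)
=\sum_{y\in J}\bigl((np_y)^\alpha-(np'_y)^\alpha\bigr)
\le2|J|\frac{\gamma}{3B^2}<\gamma.
\]
Thus $S_I(p)=\sigma_I$ for all $I$, which proves \eqref{e:claim}.

Since $L\ge0$, the unique minimizer is $\Gamma(p)$.
It is continuous, its level sets are given by \eqref{e:claim}, and both $\cR$ and $\ell$ are semialgebraic.
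It determines $H_\alpha$, because $\sum_I S_I(p)=n^\alpha\sum_yp_y^\alpha$.
The number of reports is
\[
\Bigl\lceil\frac nB\Bigr\rceil+\Bigl\lceil\frac n{B^2}\Bigr\rceil\le\frac n{B-1}+2.
\]
By maximality of $B$ we have $2ab^B>m$, so $B-1>\log_b(m/(2ab))$. \qed

\section{PROOF OF THEOREM \ref{t:renyi-low}}
\label{a:renyi-low}

Suppose that a regular loss with $d<N$ reports elicits $H_\alpha$.
By Lemma~\ref{l:patch}, there is an $m$-patch $Z$ of dimension $s\ge N-d\ge1$ on which
\begin{equation}
\label{e:powersum}
\sum_yp_y^\alpha=c.
\end{equation}
We use the following observation twice.
If $u_y>0$ and $|\zeta_y|=1$ for all $y$, and $\sum_y\zeta_yu_y=\sum_yu_y$, then comparing real parts shows that every $\zeta_y$ equals $1$.

\paragraph{Irrational orders.}
Apply Lemma~\ref{l:monodromy} with $w=p$ and $F(p,\lambda)=\sum_ye^{\alpha\lambda_y}-c$.
It gives a nonzero $v\in\Z^n$ with $\sum_ye^{2\pi i\alpha v_y}(p_y^\circ)^\alpha=c$.
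By the observation, $\alpha v_y\in\Z$ for all $y$, which is impossible.
Hence at least $N$ reports are needed, and reporting $p$ shows that $N$ suffice.

\paragraph{Rational orders.}
The complex-valued real-analytic functions on the connected manifold $Z$ form an integral domain.
Inside its field of fractions, let $\F$ be the subfield generated over $\C$ by $p_1,\dots,p_n$, and let $q_y=p_y^{1/b}>0$.
The field $\F(q_1,\dots,q_n)$ is the splitting field of $\prod_y(T^b-p_y)$, so it is a Galois extension of $\F$.

An automorphism over $\F$ sends each $q_y$ to $\zeta_yq_y$ for a constant $\zeta_y\in\mu_b$.
Applying it to \eqref{e:powersum} gives $\sum_y\zeta_y^aq_y^a=\sum_yq_y^a$ on $Z$.
By the observation, $\zeta_y^a=1$ for all $y$.
Since $a$ and $b$ are coprime, $\zeta_y=1$.
The Galois group is therefore trivial, and every $q_y$ belongs to $\F$.

The patch is a graph over $s$ coordinates, which we may call $p_1,\dots,p_s$.
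For a vector $\beta$ of $s$ nonnegative integers, write $q^\beta=q_1^{\beta_1}\cdots q_s^{\beta_s}$.
The finitely many functions $q^\beta$ with $\beta\in\{0,\dots,b-1\}^s$ lie in $\F$, so they have a common denominator.
That is, there are a polynomial $g$, not identically zero on $Z$, and an integer $t_0$, such that each of the products $gq^\beta$ agrees on $Z$ with a polynomial of degree at most $t_0$.

Now let $\beta$ satisfy $\beta_1+\dots+\beta_s\le bt$.
Dividing its entries by $b$ with remainder shows that $gq^\beta$ agrees on $Z$ with a polynomial of degree at most $t+t_0$.
There are $\binom{bt+s}s$ such functions.
They are linearly independent, because $(q_1,\dots,q_s)$ ranges over an open subset of $\R^s$ and $g$ is not a zero divisor.
With Lemma~\ref{l:degree}, this gives
\[
\binom{bt+s}{s}\le h_Z(t+t_0)\le(2m+1)^{N-s}\binom{t+t_0+s}{s}.
\]
Letting $t\to\infty$ yields $b^s\le(2m+1)^{N-s}$.
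Hence
\[
b^N\le\bigl(b(2m+1)\bigr)^{N-s}\le\bigl(b(2m+1)\bigr)^d,
\]
and taking logarithms in base $b$ completes the proof. \qed

\section{MISSING DETAILS FROM SECTION \ref{s:approx}}
\label{a:approx}

We rely on the following form of the Borsuk--Ulam theorem \citep{ozaydin,volovikov}.

\begin{lemma}
\label{l:bu}
Let $K$ be prime and $G=(\Z/K\Z)^k$.
Let $X$ be a finite $(s-1)$-connected cell complex on which $G$ acts freely.
Let $E$ be an $s$-dimensional real representation of $G$ with no nonzero vector fixed by all of $G$.
Then every continuous $G$-equivariant map $X\to E$ has a zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:approx-low}]
Let $\varepsilon$ be the error.
By Bertrand's postulate there is a prime $K$ with $2m<K\le4m$, and $K$ is odd.
Let $k=\lfloor\log_K(n/(d+1))\rfloor-3$.
If $k\le0$, the claimed bound is negative, so assume $k\ge1$.

\emph{A family of distributions.}
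Let $G$ be the subgroup of the torus $(\R/2\pi\Z)^k$ whose coordinates are multiples of $2\pi/K$, and let
\[
\varphi(\theta)=\prod_{l=1}^k(1+\cos\theta_l).
\]
Then $0\le\varphi\le2^k$, and $\varphi$ has average $1$ on every coset of $G$.
It is positive on $G$ because $K$ is odd.

Let $\Pi$ be the polytope of $n$-tuples $z=(z_1,\dots,z_n)$ of probability vectors on $G$, and set
\[
x_y(z,\theta)=\sum_{g\in G}z_y(g)\varphi(\theta+g),
\qquad
M(z,\theta)=\sum_{y=1}^nx_y(z,\theta).
\]
The group acts on $\Pi$ by translating every $z_y$, and $x(g\cdot z,\theta)=x(z,\theta+g)$.

Let $s=(d+1)(|G|-1)$, so that $s\le n/K^3$.
Let $X$ be the union of the faces of $\Pi$ of dimension at most $s$.
As the $s$-skeleton of a convex polytope, $X$ is $(s-1)$-connected.
For $z\in X$, all but at most $s$ of the $z_y$ are point masses.
Since $s<n$, at least one is, and so $G$ acts freely on $X$.

\emph{A torus inside a level set.}
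Map $z\in X$ to the vector
\[
\left(\Gamma\Bigl(\frac{x(z,g)}{M(z,g)}\Bigr),\,M(z,g)\right)_{g\in G}\in(\R^{d+1})^G,
\]
and subtract from each entry the mean over $g$.
This is a continuous equivariant map into the space of mean-zero vectors, on which $G$ acts by translating the index.
That space has dimension $s$ and no nonzero fixed vector.
By Lemma~\ref{l:bu}, there is $z\in X$ for which both components are independent of $g$.
Fix this $z$, and call the common report $r$.
The common value of $M(z,g)$ is its average $n$.

A trigonometric polynomial of degree at most $m$ in each variable that vanishes on $G$ is identically zero, because $K>2m$.
Applied to $M(z,\cdot)-n$, this shows that $p(\theta)=x(z,\theta)/n$ is a probability vector for every $\theta$.
Applied to $V(p(\theta))$, where $V$ is any of the polynomials defining the level set of $r$, it shows that $\Gamma(p(\theta))=r$ whenever $p(\theta)\in\Delta$.
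This last condition holds for a dense set of $\theta$.
Since $H$ is continuous on the closed simplex,
\begin{equation}
\label{e:torus}
|H(p(\theta))-\psi(r)|\le\varepsilon\qquad\text{for all }\theta.
\end{equation}

\emph{Entropy on the torus.}
Let $\eta(x)=x\log x$, so that $H(p(\theta))=\log n-\frac1n\sum_y\eta(x_y(z,\theta))$.
We average this identity over a coset $\theta+G$.
If $z_y$ is a point mass, the product form of $\varphi$ shows that the average of $\eta(x_y)$ is $\sum_{l}\omega(\theta_l)$, where
\[
\omega(t)=\frac1K\sum_{j=0}^{K-1}\eta\bigl(1+\cos(t+2\pi j/K)\bigr).
\]
For any other $y$, the function $x_y$ has average $1$ and is at most $2^k$.
So the average of $\eta(x_y)$ lies in $[0,k\log2]$.

Multiply the Fourier series $\log(1+\cos t)=-\log2+2\sum_{j\ge1}(-1)^{j+1}\cos(jt)/j$ by $1+\cos t$.
For $j\ge2$, the coefficient of $\cos(jt)$ in $\eta(1+\cos t)$ is then $2(-1)^j/(j^3-j)$.
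This series converges absolutely, and the averaging in $\omega$ keeps exactly the frequencies divisible by $K$.
Thus
\[
\omega(\pi)-\omega(0)=\sum_{j\text{ odd},\ K\mid j}\frac4{j^3-j}\ge\frac4{K^3}.
\]
The averages of $H(p(\cdot))$ over $G$ and over $(\pi,\dots,\pi)+G$ therefore differ by at least
\[
\Bigl(1-\frac sn\Bigr)\frac{4k}{K^3}-\frac sn\,k\log2
\ge\frac k{K^3}\Bigl(4\cdot\frac{26}{27}-\log2\Bigr)
\ge\frac{2k}{K^3}.
\]
By \eqref{e:torus}, $\varepsilon\ge k/K^3$.
The theorem follows from $K\le4m$ and $k\ge\log_{4m}(n/(d+1))-4$.
\end{proof}

\end{document}
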